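# The Size of the Exact Finite-Horizon Gittins Index for Hidden Markov Sensor Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emission control for networked sensor platforms reduces to computing the Gittins index of a hidden Markov model. Krishnamurthy showed that the $N$-stage index is a maximum of finitely many ratios of linear functions. We determine how their worst-case number grows. With $n\ge2$ hidden states and $m\ge2$ observation symbols, $(17m)^{nN}$ ratios always suffice. For $m\ge7$, $N\ge2$ and any discount factor, some platforms need $n^{-n}(m/5)^{n(N-1)}$. The exponent is thus governed by $n$, although the index is a function of $n-1$ variables. For $m\ge9$, the vector set used in Krishnamurthy's formula can need $n^{-(2n-1)}(m/6)^{(2n-1)N}$ elements. For fixed $n$, an off-line computation that is singly exponential in $N$ allows the $N$-stage index to be evaluated exactly in $O(N\log m)$ arithmetic operations. For $m\ge7$ and large $N$, this order is optimal among algebraic computation trees.

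## I. INTRODUCTION

A network of sensor platforms that must remain hard to intercept has to decide, at every instant, which platform may radiate. In Krishnamurthy's model [1], each platform has a hidden Markov state that moves only while the platform radiates. The scheduling problem is then a multi-armed bandit. The optimal emission control (EMCON) rule activates the platform with the largest Gittins index [2], [3].

The main theorem of [1], Theorem 2 there, gives a finite formula for the index $\gamma_N$ produced by $N$ stages of value iteration. The retirement reward is absorbed into the state of a partially observed Markov decision process (POMDP) with $2(n+1)$ states. The value function of this POMDP is represented by a finite vector set $\Lambda_N$, and $\gamma_N$ is a maximum of ratios formed from these vectors. The theorem does not bound the number of ratios, and the real-time cost in [1] is proportional to $|\Lambda_N|$.

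Three lines of earlier work bear on this number.

1) *POMDP bandits:* The index of a hidden Markov arm was studied earlier in [4]. Krishnamurthy and Wahlberg [5] proved that it is monotone under total positivity assumptions. We make no such assumptions.

2) *Size of value functions:* The usual count for exact POMDP value iteration [6] is doubly exponential in $N$; see [7], [8]. Counting linear regions one layer at a time, as is done for neural networks [9], gives $m^{O(nN^2)}$. To our knowledge this is the best bound obtainable from the literature for arbitrary real data. For rational data, lattice-polytope arguments [10], [11] give bounds whose exponent grows with the bit length.

3) *Parametric subtree problems:* Optimal stopping selects a subtree of the observation tree. When the node weights are affine in one parameter, the number of optimal subtrees is linear in the size of the tree [12], [13]. Several parameters are left open in [13]. In our problem the weights are bilinear, and the region where a subtree is optimal need not be convex.

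The question answered here is how large an exact formula for $\gamma_N$ must be, and how fast it can be evaluated. The results are as follows.

1) In Sections III and IV we show that $(17m)^{nN}$ ratios suffice for every platform. The count is made directly in the joint space of information states and retirement rewards. It uses witness vertices, an idea taken from Weibel's work on Minkowski sums [14]. Here the witnesses are adapted to nonconvex cells and are propagated through all levels of the tree.

2) In Section V we construct the formula and, for fixed $n$, evaluate it in $O(N\log m)$ operations. The bound on the number of ratios is also extended to platforms that evolve while passive.

3) In Section VI we construct, for $m\ge7$ and $N\ge2$, platforms that need $n^{-n}(m/5)^{n(N-1)}$ ratios. For $m\ge9$ we also show that $|\Lambda_N|$ can have exponent $(2n-1)N$ in $m$. Hence no bound on the number of vectors in the POMDP of [1] can yield the exponent $nN$.

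## II. INDEX PROBLEM FOR A SINGLE PLATFORM

Indices are computed separately for each platform, so we fix one. The following notation is used throughout.

- $\{0,\dots,n-1\}$ is the set of hidden states, with $n\ge2$.
- $m\ge2$ is the number of observation symbols, and $N\ge1$ is the horizon.
- $\Delta$ is the simplex of information states $x$, written as row vectors.
- $R\in[0,1]^n$ is the column of rewards, and $\beta\in(0,1)$ is the discount factor.
- $\mathbf 1$ is the column of ones, and $a^+=\max(a,0)$.

### A. Platform Model and Value Iteration

Let $T_y(i,j)$ be the probability that an active platform in state $i$ moves to $j$ and produces symbol $y$. In [1] this is the product of a transition probability and a likelihood depending on $(i,j,y)$. Every family of nonnegative matrices $T_y$ with stochastic sum has this form.

For a retirement reward $M$, the recursion of [1] is $V_0(x,M)=\max\{xR,M\}$ and

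$$
V_{k+1}(x,M)=\max\Big\{xR+\beta\sum_y (xT_y\mathbf 1)\,V_k\Big(\frac{xT_y}{xT_y\mathbf 1},M\Big),\ M\Big\}. \tag{1}
$$

Terms of probability zero are omitted. The $N$-stage index is

$$
\gamma_N(x)=\min\{M\ge0: V_N(x,M)=M\}. \tag{2}
$$

We let $M$ range over $[0,1/(1-\beta)]$. The range $[0,\max_iR_i]$ printed in [1, (25)] is too short: a constant reward $1$ has index $1/(1-\beta)$.

### B. Continuation Trees

The words $w$ of length at most $N$ form a tree whose root is the empty word $\emptyset$. For $w=y_1\cdots y_k$ write $T_w=T_{y_1}\cdots T_{y_k}$. Put $c_w=1-\beta$ if $|w|<N$ and $c_w=1$ if $|w|=N$. Define

$$
g_w(x,M)=\beta^{|w|}\,xT_w(R-c_wM\mathbf 1), \tag{3}
$$

$$
q_w=g_w+\sum_y q_{wy}^+, \tag{4}
$$

where the sum is empty if $|w|=N$. Backward induction in (1) shows that $q_w^+$ equals $\beta^{|w|}xT_w\mathbf 1$ times the value of $V_{N-|w|}-M$ at the posterior after $w$. In particular, $V_N=M+q_\emptyset^+$.

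A *continuation tree* is a prefix-closed set $S$ of words that contains $\emptyset$. Unfolding (4) gives

$$
q_\emptyset=\max_S\,(xa_S-M\,xb_S),\qquad
a_S=\sum_{w\in S}\beta^{|w|}T_wR,\quad b_S=\sum_{w\in S}\beta^{|w|}c_wT_w\mathbf 1. \tag{5}
$$

We have $b_S\ge(1-\beta)\mathbf 1$ and $0\le a_S\le b_S/(1-\beta)$. Hence $q_\emptyset$ is strictly decreasing in $M$, and its only zero is

$$
\gamma_N(x)=\max_S\frac{xa_S}{xb_S}\in\Big[0,\frac1{1-\beta}\Big]. \tag{6}
$$

This is the stopping-time form of the index [2]. The maximizers in (6) are exactly the maximizers in (5) at $M=\gamma_N(x)$. Adding or deleting a branch proves the following rule.

**(P)** A maximizer in (5) contains every child $w$ of one of its members for which $q_w>0$. It contains no $w\ne\emptyset$ with $q_w<0$.

### C. Pieces of the Index

A *piece* of $\gamma_N$ is a rational function on $\Delta$ that agrees with $\gamma_N$ on a nonempty relatively open set. Suppose that, at every point, $\gamma_N$ equals some member of a finite list of rational functions. Then the list contains every piece, because distinct rational functions agree only on a nowhere dense set. Thus the number of pieces bounds from below the size of any exact formula of this kind.

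**LEMMA 1** *Suppose that no continuation tree attains the maximum in (6) at two of the points $x^1,\dots,x^K$. Then $\gamma_N$ has at least $K$ pieces.*

**PROOF** Near $x^i$, only trees that are maximizers at $x^i$ can attain the maximum. They are finite in number, so one of them, $S_i$, attains it on an open set. For $j\ne i$, the ratio of $S_i$ is below $\gamma_N$ at $x^j$, while the ratio of $S_j$ equals $\gamma_N$ there. The $K$ ratios are therefore distinct pieces. ∎

## III. COUNTING DECISIONS IN A BILINEAR TREE

Let $Z=\Delta\times[M_0,M_1]$, where $M_0<M_1$. This is a simple polytope of dimension $n$ with $2n$ vertices. Call a function on $Z$ *bilinear* if it has the form $xa-M\,xb$. Since $x\mathbf 1=1$, constants and the functions defining the facets of $Z$ are bilinear.

Consider the forest of words of lengths $1,\dots,N$ over $m$ symbols. Suppose that a bilinear function $h_{v,\sigma}$ is given for every node $v$ and every $0/1$ labelling $\sigma$ of the proper descendants of $v$. A point $z\in Z$ *induces* a labelling from the leaves upward: node $v$ receives label $1$ exactly when $h_{v,\sigma}(z)>0$. When $\sigma$ labels further nodes, $h_{v,\sigma}$ refers to its restriction.

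**LEMMA 2** *The points of $Z$ induce at most $(17m)^{nN}$ labellings.*

**PROOF**

*Step 1: General position.* Choose one inducing point for each induced labelling. If the thresholds $\theta_v>0$ are small enough, each chosen point satisfies $h_{v,\sigma}>\theta_v$ at nodes labelled $1$ and $h_{v,\sigma}<\theta_v$ at nodes labelled $0$.

Apply Sard's theorem on the affine hull of each face of $Z$, for each choice of functions at distinct nodes. There are finitely many such choices. We may therefore choose the thresholds so that the following holds.

**(G)** If some facet functions of $Z$, and some functions $h_{v,\sigma}-\theta_v$ at distinct nodes, vanish together at a point of $Z$, then their gradients there are linearly independent.

Gradients are taken in the $n$-dimensional affine hull of $Z$.

*Step 2: Corners.* A *subforest* $F$ is a set of nodes of one level together with all their descendants. For a labelling $\sigma$ of $F$, let $C_\sigma\subseteq Z$ be the compact set defined by

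$$
h_{v,\sigma}\ge\theta_v\ \text{ if }\sigma_v=1,\qquad h_{v,\sigma}\le\theta_v\ \text{ if }\sigma_v=0\qquad(v\in F).
$$

We include the facet inequalities of $Z$ among its defining inequalities. By (G), at most $n$ of them are tight at any point. A *corner* of $F$ is a pair $(\sigma,z)$ such that $z\in C_\sigma$ and exactly $n$ inequalities are tight at $z$. Let $\kappa(F)$ be the number of corners.

We claim that if a set $I$ of inequalities is tight at some point of $C_\sigma$, then $I$ is tight at some corner $(\sigma,z)$.

Among the points of $C_\sigma$ where $I$ is tight, minimize $M$. At that value of $M$ these points form a polytope in $x$; take one of its vertices. The $x$-gradients of the tight inequalities there have rank $n-1$.

Suppose that only $n-1$ inequalities are tight. Then none of them is a bound on $M$, and the implicit function theorem lets us decrease $M$ while keeping all of them tight. The other inequalities remain strict. This contradicts minimality and proves the claim.

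In particular, the number of induced labellings is at most the number of corners of the whole forest.

*Step 3: Any $n$ equations as in (G) have at most $n$ solutions in $Z$.* Write the equations as $x(A-MB)=0$, with $n\times n$ matrices $A$ and $B$. Let $(x,M)$ be a solution, and let $\xi_1,\dots,\xi_{n-1}$ be a basis of $\{\xi:\xi\mathbf 1=0\}$. By (G), the rows

$$
xB,\quad \xi_1(A-MB),\quad\dots,\quad\xi_{n-1}(A-MB)
$$

are independent. Hence the left kernel of $A-MB$ is spanned by $x$, so $M$ determines $x$.

Moreover, $x(A-M'B)=-(M'-M)\,xB$. Computing in the basis $x,\xi_1,\dots,\xi_{n-1}$ shows that $\det(A-M'B)$ has a simple zero at $M'=M$. This polynomial is therefore nonzero. Its degree is at most $n$, which proves the assertion.

*Step 4: Many trees.* Let $\kappa_k$ be the largest value of $\kappa(F)$ over subforests consisting of at most $n$ trees with $k$ levels each. If $F$ consists of $t\ge n$ such trees, then

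$$
\kappa(F)\le\binom tn\kappa_k. \tag{7}
$$

Indeed, given a corner $(\sigma,z)$, choose $n$ trees that contain all its tight nodes. Restricting $\sigma$ gives a corner of this smaller forest. In the other trees no node is tight, so $z$ determines their labels from the leaves upward. The original corner can thus be recovered from the chosen trees and the restricted corner.

*Step 5: One more level.* Let $F$ have at most $n$ trees, and let $F^-$ be obtained by deleting their roots. Then

$$
\kappa(F)\le n\,6^n\kappa(F^-). \tag{8}
$$

To see this, take a corner $(\sigma,z)$ of $F$. Let $\sigma^-$ be the restriction of $\sigma$ to $F^-$, and let $I$ be the set of inequalities of $C_{\sigma^-}$ that are tight at $z$. By Step 2, $I$ is a subset of the $n$ tight inequalities of some corner $(\sigma^-,z')$ of $F^-$. There are therefore at most $2^n\kappa(F^-)$ possibilities for $(\sigma^-,I)$.

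Each root is tight with label $0$, tight with label $1$, or not tight. This gives at most $3^n$ further possibilities. These data specify the $n$ tight equations, which by Step 3 leave at most $n$ points $z$. The point $z$ determines the labels of the remaining roots. This proves (8).

*Step 6: The recurrence.* The empty forest has $2n$ corners. Hence $\kappa_1\le2n^26^n\le17^n$ for $n\ge2$. By (7) and (8),

$$
\kappa_{k+1}\le n6^n\binom{nm}{n}\kappa_k\le\sqrt{\frac n{2\pi}}\,(6em)^n\kappa_k\le(17m)^n\kappa_k.
$$

Here we used Stirling's bound, the inequality $\sqrt{n/2\pi}\le e^{n/(4\pi e)}$, and $6e^{1+1/(4\pi e)}<17$. The whole forest has $m$ trees with $N$ levels. It therefore has at most $m^n\kappa_N\le(17m)^{nN}$ corners. ∎

## IV. SIZE OF THE FINITE-DIMENSIONAL REPRESENTATION

We can now state the main result.

**THEOREM 1** *Let $n,m\ge2$, $N\ge1$ and $\beta\in(0,1)$.*

1) *For every platform there is a family $\mathcal S$ of at most $(17m)^{nN}$ continuation trees such that, for all $x\in\Delta$ and $0\le M\le1/(1-\beta)$,*

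$$
V_N(x,M)=\max\Big\{M,\ \max_{S\in\mathcal S}\big[xa_S+M(1-xb_S)\big]\Big\}. \tag{9}
$$

2) *For the same family and all $x\in\Delta$,*

$$
\gamma_N(x)=\max_{S\in\mathcal S}\frac{xa_S}{xb_S}. \tag{10}
$$

3) *If $m\ge7$ and $N\ge2$, there is a platform for which $\gamma_N$ has at least $D\binom D{n-1}$ pieces, where $D=\lfloor(m-1)/3\rfloor^{N-1}$. For some platform, therefore, the number of pieces is at least*

$$
n^{-n}(m/5)^{n(N-1)}. \tag{11}
$$

**REMARK** Formula (10) has the same form as [1, (39)]. The new information is the size of the list. For fixed $n$, statements 2 and 3 show that the worst-case number of pieces is $m^{(1+o(1))nN}$ as $m,N\to\infty$.

The difference between $N$ and $N-1$ comes from the terminal condition. If value iteration starts from $V_0=M$, only words of length at most $N-1$ occur. The same proofs then give the upper bound $(17m)^{n(N-1)}$ and the unchanged lower bound (11).

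One might expect the exponent $(n-1)N$, because $\Delta$ has dimension $n-1$. Statement 3 rules this out. Even for two states, where $\Delta$ is a segment, the number of pieces can be of order $m^{2(N-1)}$ for fixed $N$. For $N\ge3$ and large $m$, this exceeds the number of nodes in the observation tree.

**PROOF** Take $Z=\Delta\times[0,1/(1-\beta)]$. For any word $w$, define recursively

$$
h_{w,\sigma}=g_w+\sum_{y:\ \sigma_{wy}=1}h_{wy,\sigma}.
$$

These functions are bilinear. If $z$ induces $\sigma$, then (4) gives $h_{w,\sigma}(z)=q_w(z)$ by backward induction.

Let $S(\sigma)$ consist of the words all of whose nonempty prefixes have label $1$. Then $h_{\emptyset,\sigma}=xa_{S(\sigma)}-M\,xb_{S(\sigma)}$, so $S(\sigma)$ attains the maximum in (5) at $z$. Let $\mathcal S$ be the family of trees $S(\sigma)$ with $\sigma$ induced. Lemma 2 bounds its size, and (9) follows from $V_N=M+q_\emptyset^+$.

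At $M=\gamma_N(x)$, some $S\in\mathcal S$ satisfies $xa_S-M\,xb_S=0$. Together with (6), this gives (10).

Statement 3 is proved in Section VI-A. ∎

## V. EMCON ALGORITHM WITH EXACT INDEX LOOKUP

### A. Algorithm

We count arithmetic operations and comparisons on real numbers. Two published results are used.

**(F1)** The sign vectors realized on $\mathbb R^k$ by $s$ polynomials of degree at most two can be listed in $s^{k+1}2^{O(k)}$ operations [15, Ch. 13].

**(F2)** For fixed $k$, a set of $K$ hyperplanes in $\mathbb R^k$ can be preprocessed in $K^{O(1)}$ operations so that the face of their arrangement containing a query point is found in $O(\log K)$ operations [16].

Point location is a standard way to retrieve precomputed parametric solutions; see, for example, [11]. Theorem 1 is what makes its cost linear in $N$ here.

**ALGORITHM 1** *Exact $N$-stage index lookup*

*Off-line, for each platform:*

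Step 1. Store the empty labelling. For $k=N,\dots,1$, process each stored labelling $\sigma$ of the words longer than $k$ as follows. Apply (F1) to the functions $h_{w,\sigma}$ with $|w|\ge k$ and to the facet functions of $Z$. Keep the sign vectors that describe points of $Z$ and reproduce $\sigma$. Replace $\sigma$ by the resulting labellings of the words of length at least $k$.

Step 2. Form $\mathcal S$ and the vectors $a_S,b_S$. For $S,S'\in\mathcal S$, regard

$$
(xa_S)(xb_{S'})-(xa_{S'})(xb_S) \tag{12}
$$

as a linear form in the products $x_ix_j$. Apply (F2) to the hyperplanes of the nonzero forms. With each face, store a tree that its signs designate as maximal, if there is one.

*In real time:*

Step 3. Activate the platform with the largest index $\gamma_N$. Observe $y$ and replace its information state by $xT_y/(xT_y\mathbf 1)$. Locate the point $(x_ix_j)_{i\le j}$ and evaluate the stored ratio.

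### B. Computational Complexity

**THEOREM 2**

1) *The family $\mathcal S$ and its vectors can be computed in $(nm^N)^{O(n)}$ operations.*

2) *For fixed $n$, all off-line work takes $m^{O(N)}$ operations. Afterwards $\gamma_N(x)$ is evaluated exactly, at any $x\in\Delta$, in $O(N\log m)$ operations.*

3) *For $m\ge7$ and $N\ge2$, there are platforms for which every algebraic computation tree that evaluates $\gamma_N$ has depth at least*

$$
n\big[(N-1)\log_3(m/5)-\log_3n\big].
$$

Here a computation tree may use real constants, the operations $+,-,\times,\div$, and three-way sign tests.

**PROOF** By induction, Step 1 stores exactly the restrictions of induced labellings. Each of its $N$ rounds therefore makes at most $(17m)^{nN}$ calls to (F1). Each call involves $n$ variables and at most $2m^N+n+2$ polynomials. This proves statement 1.

The denominators in (10) are positive, so the signs of (12) order the ratios. There are at most $(17m)^{2nN}$ hyperplanes, in dimension $n(n+1)/2$. Statement 2 follows from (F2).

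Each leaf of a computation tree outputs one rational function. By Section II-C, the tree has at least as many leaves as $\gamma_N$ has pieces. A tree of depth $h$ has at most $3^h$ leaves, so (11) gives statement 3. ∎

By comparison, direct use of (4) visits $m^N$ leaves, and the real-time step of [1] scans $\Lambda_N$.

### C. Platforms That Evolve While Passive

Lemma 2 does not require a passive platform to be frozen. Suppose that a passive platform earns a subsidy $M$ and evolves through $m_0$ nonnegative matrices $T^0_y$ with stochastic sum. For nonnegative row vectors $x$, put $W_{-1}=0$ and

$$
W_k(x,M)=\max\Big\{xR+\beta\sum_yW_{k-1}(xT_y,M),\ \ M\,x\mathbf 1+\beta\sum_yW_{k-1}(xT^0_y,M)\Big\}.
$$

For $x\in\Delta$, let $\omega_N(x)$ be the least $M$ at which the passive term attains the maximum in $W_N$. For an indexable platform, this is the finite-horizon version of Whittle's index [17].

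**COROLLARY 1** *There is a list of at most $(17(m+m_0))^{nN}$ ratios of linear functions such that, at every $x\in\Delta$, $\omega_N(x)$ equals one of them.*

**PROOF** Let $\Phi$ be the active term minus the passive term in $W_N$. At $M=1$, remaining passive is optimal, so $\Phi\le0$. For $M\le0$ we have $0\le W_{N-1}\le N\,x\mathbf 1$, so $\Phi>0$ for $M\le-N$. Thus $\omega_N\in(-N,1]$.

Use the tree with $m+m_0$ children per node, and interpret label $1$ as "active". Once the labels below a node are fixed, its active term minus its passive term is bilinear. Lemma 2 applies on $\Delta\times[-N,1]$.

For fixed $x$, the induced labelling is constant on an interval immediately to the left of $\omega_N(x)$. On this interval $\Phi=xa-M\,xb>0$, where $(a,b)$ depends only on the labelling. By continuity, this expression vanishes at $\omega_N(x)$. Hence $xb>0$ and $\omega_N(x)=xa/xb$. ∎

## VI. WORST-CASE EXAMPLES

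In both examples $d=n-1$ and $R=(0,1,\dots,1)'$. Unused symbols have the zero matrix.

### A. Proof of Statement 3 of Theorem 1

*Scenario and Parameters:* Put $p=\lfloor(m-1)/3\rfloor\ge2$, $L=N-1$ and $D=p^L$. We use one *reset* symbol, $p$ *bending* symbols and $2p$ *probing* symbols.

The bending symbols make the graph of the index cross one linear-fractional curve $D$ times. The probing symbols have negligible probability. They create $\binom Dd$ different decision patterns, each of which persists along a curve very close to that one. Every pattern then occurs at every crossing.

Write $s=xR$ and $\lambda=(1-\beta)M$. We work where $\lambda>1-\beta$, that is, $M>1$. There, words of length $N$ have $g_w\le0$ and contribute nothing to (4). For $|w|\le L$,

$$
g_w=\beta^{|w|}xT_w(R-\lambda\mathbf 1).
$$

*Step 1: Reset and bending symbols.* Let $H_k=\beta+\dots+\beta^k$, with $H_0=0$, and put $H=H_L$. Fix $\lambda^*\in(1-\beta,1)$. Choose $u\in(\lambda^*,1)$ so close to $\lambda^*$ that

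$$
s^*=\lambda^*-H(u-\lambda^*)>0,\qquad s^\circ=\frac{\lambda^*-s^*/D}{1-1/D}<1.
$$

Then $s^*<\lambda^*<s^\circ$. The map $\varphi(s)=s^\circ+(s-s^\circ)/p$ sends $[0,1]$ into $(0,1)$, and its $L$th iterate satisfies $\varphi^L(s^*)=\lambda^*$.

For an affine map $\phi:[0,1]\to[0,1]$, let $T[\phi]$ be the stochastic matrix that sends state $i$ to state $1$ with probability $\phi(R_i)$, and otherwise to state $0$. Thus $xT[\phi]R=\phi(s)$.

For small $\varepsilon>0$, put $\delta=(\beta\varepsilon)^{L/2}$. The bending symbols have matrices

$$
\varepsilon\,T[\varphi-j\delta p^{L-1}],\qquad j=0,\dots,p-1.
$$

The reset symbol has matrix $(1-p\varepsilon)T[u]$, where $u$ denotes the constant map.

Call the $D$ words $j_1\cdots j_L$ of bending symbols *marked*. With $\psi(s,\lambda)=\varphi^L(s)-\lambda$, such a word satisfies

$$
q_w=g_w=\delta^2(\psi-J\delta),\qquad J=\sum_{i=1}^Lj_ip^{i-1}. \tag{13}
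$$

The number $J$ takes each of the values $0,\dots,D-1$ once.

Consider any other word over these $p+1$ symbols with $1\le|w|\le L$. We claim that $q_w>0$ in a fixed neighbourhood of $(s^*,\lambda^*)$, for all small $\varepsilon$.

If $w$ contains a reset, and its last reset is followed by $k$ bending symbols, then $g_w$ is a positive multiple of $\varphi^k(u)-\lambda+O(\delta)$. This is positive because $\varphi^k(u)\ge\min(u,s^\circ)>\lambda^*$.

Otherwise $w$ consists of $k$ bending symbols, with $0<k<L$. Retaining only $w$ and its extensions by resets gives, as $\varepsilon\to0$,

$$
(\beta\varepsilon)^{-k}q_w\ge\varphi^k(s)-\lambda+H_{L-k}(u-\lambda)+o(1).
$$

At $(s^*,\lambda^*)$, the main term is strictly concave in $k$ and vanishes at $k=0$ and $k=L$. It is therefore positive in between. This proves the claim.

In this neighbourhood, (4) and (13) now give

$$
q_\emptyset=\ell(s,\lambda)+\delta^2\sum_{J=0}^{D-1}(\psi-J\delta)^+, \tag{14}
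$$

where $\ell$ is the sum of $g_w$ over the unmarked words of length at most $L$. The symbol probabilities do not depend on the state, so $\ell$ is affine in $(s,\lambda)$. As $\varepsilon\to0$, its coefficients tend to those of $s-\lambda+H(u-\lambda)$.

*Step 2: A curve that is crossed $D$ times.* Subtract suitable bounded multiples of $\ell$ from $\psi$ to obtain an affine function $\psi_1$ of $s$ alone and an affine function $\psi_2$ of $\lambda$ alone. Define

$$
G=\ell+\frac\delta2(\psi_1\psi_2+\delta\psi)+\frac{\delta^3}{16}.
$$

This function is affine in each variable separately. We can therefore write

$$
G=(1-s)(\alpha_0-\lambda\nu_0)+s(\alpha_1-\lambda\nu_1).
$$

As $\varepsilon\to0$, we have $\alpha_0\to Hu$, $\alpha_1\to1+Hu$ and $\nu_0,\nu_1\to1+H$. Hence $0<\alpha_i<\nu_i$ for small $\varepsilon$. Also $\alpha_0-\lambda\nu_0<0$ near $(s^*,\lambda^*)$, since its limit at that point is $-s^*$.

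The equation $G=0$ defines a curve $\lambda=f(s)$, which converges in $C^1[0,1]$ to $(s+Hu)/(1+H)$. Along it, $\psi$ converges in $C^1$ to

$$
\Big(\frac1D-\frac1{1+H}\Big)(s-s^*).
$$

The slope is negative because $1+H<L+1\le D$. Thus $\psi$ runs monotonically through $[0,D\delta]$ on an interval that shrinks to $s^*$.

On this interval, $G=0$ first gives $\ell=O(\delta)$, and hence $\psi_1,\psi_2=O(\delta)$. Using $G=0$ again gives $\ell=O(\delta^3)$. It follows that $\psi_1\psi_2=\psi^2+O(\delta^4)$.

Write $\psi=(J+\vartheta)\delta$, with $0\le J<D$ and $0\le\vartheta\le1$. Direct summation gives

$$
\sum_{i=0}^{D-1}(\psi-i\delta)^+=\frac{\psi^2+\delta\psi}{2\delta}+\frac\delta2\vartheta(1-\vartheta).
$$

Substituting this and $G=0$ into (14), we obtain along the curve

$$
q_\emptyset=\delta^3\Big[\frac{\vartheta(1-\vartheta)}2-\frac1{16}\Big]+O(\delta^5).
$$

The bracket is negative at $\vartheta=1/10$ and positive at $\vartheta=1/2$.

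Fix $\varepsilon$ small enough. Let $I_J$ be the compact interval of $s$ that corresponds to $J$ and $1/10\le\vartheta\le1/2$. Along $\lambda=f(s)$, $s\in I_J$, the following hold.

- (a) The marked words numbered $0,\dots,J$ have $q_w>0$, and the others have $q_w<0$.
- (b) All nonempty proper prefixes of marked words have $q_w>0$.
- (c) The function $q_\emptyset$ has opposite signs at the two endpoints.

These are strict inequalities on compact sets, and $q_w$ is continuous in $x$, $M$ and the matrices. They therefore survive all sufficiently small perturbations of the curve and of the matrices.

*Step 3: Probing symbols.* Choose affinely independent monic polynomials $\pi_1,\dots,\pi_d$ of degree $d$, with constant term zero, whose convex hull $\Sigma$ has $t^d$ in its relative interior. For $d=1$, take $\pi_1=t$. For $P\in\Sigma$, let $x(s,P)$ be the information state with

$$
x_0=1-s,\qquad\sum_{i=1}^dx_i\pi_i=sP.
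$$

Take $\rho\ge p$ so large that

$$
\rho^{-d}\big[\pi_i(\rho t+\xi)-\pi_i(\xi)\big]\in\Sigma\qquad(1\le i\le d,\ 0\le\xi\le1). \tag{15}
$$

This is possible because these polynomials tend uniformly to $t^d$. Let $C$ bound all $|\pi_i|$ on $[0,1]$. Take small $\chi,\eta>0$, with $p\chi\le1$. For $j=0,\dots,p-1$, define a nonnegative matrix $U_j$ as follows.

- Row $0$ has entry $\rho^{-d}$ in column $0$ and zeros elsewhere.
- Row $i\ge1$ has entry $\eta\rho^{-d}(C+\pi_i(j\chi))$ in column $0$. In columns $1,\dots,d$ it has the barycentric coordinates of the polynomial (15) with $\xi=j\chi$.

For $w=j_1\cdots j_k$, put

$$
\tau_w=\chi\sum_{i=1}^kj_i\rho^{i-1},\qquad C_k=C\sum_{i=0}^{k-1}\rho^{di}.
$$

Induction on $k$ describes the vector $x(s,P)U_{j_1}\cdots U_{j_k}$. It has mass $s$ on the states $1,\dots,d$, where it represents the polynomial $\rho^{-dk}[P(\rho^kt+\tau_w)-P(\tau_w)]$. Its mass on state $0$ is

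$$
\rho^{-dk}\big[1-s+\eta s\,(C_k+P(\tau_w))\big]. \tag{16}
$$

Let $E$ be the nonnegative matrix supported on columns $0$ and $1$ with

$$
E(0,1)=\rho^{dL}\alpha_0,\qquad E(0,0)=\rho^{dL}(\nu_0-\alpha_0),
$$

$$
E(i,1)=\alpha_1,\qquad E(i,0)=\nu_1-\alpha_1\qquad(i\ge1).
$$

For small $\zeta>0$, the probing symbols have matrices $\zeta U_j$ and $\zeta U_jE$. Rescale the rows of the reset matrix so that the sum of all matrices is again stochastic. The scaling factors tend to $1$ as $\zeta\to0$.

A *marked probing word* consists of $L-1$ symbols of the first kind followed by one of the second kind. There are $D$ such words. By (16), at $x=x(s,P)$ they satisfy

$$
q_w=g_w=(\beta\zeta)^L\Big\{G(s,\lambda)+\eta s(\alpha_0-\lambda\nu_0)\big(C_L+P(\tau_w)\big)\Big\}. \tag{17}
$$

For a proper prefix of length $k\ge1$, the value $g_w$ is a positive multiple of

$$
s(1-\lambda)-\lambda\rho^{-dk}[1-s+O(\eta)].
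$$

We take $\rho$ large enough that, for small $\eta$, this is positive near the arcs of Step 2. These prefixes then have $q_w>0$.

*Step 4: Probing patterns.* Since $\rho\ge p$, the $D$ numbers $\tau_w$ are at least $\chi$ apart. For each $d$-element subset $\Omega$ of them, write

$$
\Pi_\Omega(t)=\prod_{\tau\in\Omega}(t-\tau-\chi/2)=P_\Omega(t)+c_\Omega,\qquad P_\Omega(0)=0. \tag{18}
$$

For small $\chi$, every $P_\Omega$ belongs to $\Sigma$. The values $\Pi_\Omega(\tau_w)$ are nonzero. Their signs determine $\Omega$: the sign changes locate the roots between consecutive points, and the degree decides whether there is a root after the last point.

Let $\lambda_\Omega(s)$ be the solution of the linear equation

$$
G(s,\lambda)+\eta s(\alpha_0-\lambda\nu_0)(C_L-c_\Omega)=0.
$$

As $\eta\to0$, it tends uniformly to $f(s)$. Along the curve $x=x(s,P_\Omega)$, $\lambda=\lambda_\Omega(s)$, equation (17) becomes

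$$
q_w=(\beta\zeta)^L\eta s\,(\alpha_0-\lambda\nu_0)\,\Pi_\Omega(\tau_w).
$$

Thus, for $s\in I_J$, the marked probing words have the signs of $-\Pi_\Omega(\tau_w)$, whatever the value of $\zeta>0$.

*Step 5: Counting.* The parameters are chosen in the order $\varepsilon,\rho,\chi,\eta,\zeta$. Take $\eta$, and then $\zeta$, so small that (a)–(c) hold along all the finitely many curves of Step 4.

By (c), for each pair $(J,\Omega)$ there is a point of the curve for $\Omega$, with $s\in I_J$, at which $q_\emptyset=0$. At that point $M=\gamma_N(x)$. All nonempty proper prefixes of marked words of either type have $q_w>0$ there. By (P), every maximizer in (6) contains exactly those marked words that have $q_w>0$. These words determine $J$ and $\Omega$.

Lemma 1 now gives at least $D\binom Dd$ pieces. If $D\ge n$, this is at least $(D/n)^n$. If $D<n$, the bound $(D/n)^n$ is trivial. Finally, $p\ge m/5$ for $m\ge7$, which gives (11). ∎

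### B. Size of the Augmented POMDP Representation

On its unretired states, the POMDP of [1, (33)–(35)] has as information state a pair $(X,X')$ of nonnegative row vectors of total mass one. Both vectors evolve through the matrices $T_y$. Continuing pays $(X+X')R$, and retiring pays $\bar M\,X\mathbf 1$, where $\bar M$ is a constant. The value function is $\bar M\,X\mathbf 1+q_\emptyset^+$, where (4) is now applied to

$$
g_w=\beta^{|w|}\big[(X+X')T_wR-c_w\bar M\,XT_w\mathbf 1\big]. \tag{19}
$$

The index depends only on pairs in which $X$ and $X'$ are proportional. The set $\Lambda_N$ has to represent the value at all pairs. The next result shows what this costs, for either choice of the retirement range.

**PROPOSITION 1** *Let $n\ge2$, $m\ge9$, $N\ge1$ and $1\le\bar M\le1/(1-\beta)$. There is a platform for which every vector set $\Lambda_N$ representing this value function satisfies*

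$$
|\Lambda_N|\ge n^{-(2n-1)}(m/6)^{(2n-1)N}.
$$

**PROOF** Put $p=\lfloor(m-1)/4\rfloor\ge m/6$ and $D=p^N$. The bound is trivial if $D<n$, so assume $D\ge n$.

Identify $\Delta$ with a simplex of monic polynomials of degree $d$, now allowing constant terms. Choose its vertices $\pi_0,\dots,\pi_d$ so that $t^d$ is an interior point with weight below $1/3$ on $\pi_0$.

For large $\rho\ge p$ and $p\chi\le1$, the map $P\mapsto\rho^{-d}P(\rho t+j\chi)$ is given by a stochastic matrix $U_j$, for $j=0,\dots,p-1$. Each row of $U_j$ has weight below $1/3$ on state $0$. Let $r$ be the column $(\pi_i(0))_i$. If $x$ represents $P$, then

$$
xU_{j_1}\cdots U_{j_N}r=\rho^{-dN}P(\tau_w),
$$

with $\tau_w$ as above. For small $\chi$, all the polynomials $\Pi_\Omega$ in (18) lie in the simplex and have weight below $1/3$ on state $0$. Perturb them slightly, keeping these properties and their signs at the points $\tau_w$, so that each takes distinct values at these points.

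For any sufficiently small columns $r',r''$, there is a nonnegative matrix $E$ with

$$
ER=\mathbf 1+r',\qquad E(R-\bar M\mathbf 1)=-\bar M\mathbf 1+r''.
$$

Its $i$th row has entry $1+r_i'$ in column $1$ and entry $[1-r_i''-(\bar M-1)r_i']/\bar M$ in column $0$. Define $E_1,E_2,E_3$ by taking $(r',r'')$ equal to $(0,\varepsilon r)$, $(\varepsilon r,0)$ and $(\varepsilon'r,0)$ respectively, with $\varepsilon,\varepsilon'>0$ small.

Use the $4p$ matrices $\zeta U_j$ and $\zeta U_jE_i$, with $\zeta$ small. Add one diagonal matrix that makes their sum stochastic. Mark the words consisting of $N-1$ symbols $\zeta U_j$ followed by one symbol $\zeta U_jE_i$.

Let $X=\mu x$ and $X'=(1-\mu)x'$, where $x,x'$ represent polynomials $P,P'$ from our family. Put $\iota=1-\mu-\bar M\mu$. Up to the factor $(\beta\zeta)^N$, the values (19) of the marked words for $i=1,2,3$ are

$$
\iota+\varepsilon\mu\rho^{-dN}P(\tau_w),\qquad
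\iota+\varepsilon(1-\mu)\rho^{-dN}P'(\tau_w),\qquad
\iota+\varepsilon'(1-\mu)\rho^{-dN}P'(\tau_w).
$$

The numbers $P'(\tau_w)$ are distinct. Varying $\mu$ within $O(\varepsilon')$ of $1/(1+\bar M)$ therefore gives at least $D$ strict sign patterns in the third family. If $\varepsilon'$ is small relative to $\varepsilon$, the first two families keep the signs of $P(\tau_w)$ and $P'(\tau_w)$. We obtain at least $D\binom Dd^2$ patterns in total.

At every proper prefix of a marked word, including $\emptyset$, the posterior reward exceeds $2/3$. Also $(1-\beta)\bar M\mu\le\mu<2/3$. Hence $g_w>0$ at these prefixes, and by (P) the patterns have pairwise disjoint sets of maximizers. The proof of Lemma 1, applied to linear functions, gives

$$
|\Lambda_N|\ge D\binom Dd^2\ge(D/n)^{2n-1}.\qquad∎
$$

For the same platform, Theorem 1 represents the index with at most $(17m)^{nN}$ ratios.

## VII. CONCLUSION

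The exact $N$-stage Gittins index of a platform with $n$ hidden states and $m$ symbols is a maximum of at most $(17m)^{nN}$ ratios. For fixed $n\ge2$, the exponent $nN$ is asymptotically sharp as $m$ and $N$ grow. The augmented POMDP of [1] can require exponent $(2n-1)N$. For fixed $n$, exact real-time evaluation takes $O(N\log m)$ operations after singly exponential preprocessing.

These results concern the exact finite-horizon index, and an approximation may need far fewer pieces. The worst-case platforms depend on $N$ and use very small probabilities. We have not determined the best constant multiplying $m$ in the base, the sharp exponent for $m<7$, or the largest growth rate of a single platform as $N\to\infty$.
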